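# Optimal Size-Transferability of Positional Encodings for Graph Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Transformers (GTs) locate nodes through a positional encoding (PE), and recent theory shows that they transfer across graph sizes whenever the PE does. That theory does not ask the PE to tell nodes apart, and for eigenvector PEs it lets an oracle align the signs. We determine the cost of transferring and locating nodes without an oracle. Let $N$ nodes be sampled from a $d$-dimensional manifold with a symmetry of order two, such as a sphere, a torus or an ellipsoid. Let the sampling density be Lipschitz and break every symmetry by a margin $\eta$ in $L^1$. With fewer than $c\eta^{-d}$ channels, every PE has constant worst-case error at every graph size. With more than $C\eta^{-d}$ channels, the optimal error has order $\min\{1,(N\eta^{d+2})^{-1/2}\}$. If the margin is measured in sup norm, a further factor $\log(1/\eta)$ is necessary, and it is sufficient for finite symmetry groups. The lower bounds hold for all architectures and assume no stability or continuity of the encoder.

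## 1 Introduction

A GT attends over all pairs of nodes and sees the graph only through its PE. Attention is expensive on large graphs, so one wants a model that behaves alike on small and large graphs sampled from one manifold. Porras-Valenzuela et al. (2026), cited below as [PV], reduce this *size-transferability* of a GT to that of its PE. They then bound the error of two PEs. Their bound for Laplacian eigenvectors involves an eigengap, and holds once an unknown sign matrix has aligned the graph with the manifold. Their bound for graph neural network (GNN) encodings involves neither, only a constant that regularization can control.

How far can such guarantees go? Transfer alone is free, since a constant encoding has zero error. A PE should also separate distant nodes, as eigenvectors do. An exact symmetry of the data is known to prevent this. One might hope that a few channels give both properties as soon as every symmetry is broken. We show that this is false, in terms of the margin $\eta$ by which the symmetries are broken.

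- **[C1]** A transferable PE with $q$ channels separates mirror-image points by only $O(q^{1/d}\eta)$ on some density (Theorem 1). GTs inherit this defect (Corollary 2). In particular, no rule for choosing signs can replace the oracle in [PV].

Width is not the only obstacle.

- **[C2]** At any width, a PE that separates points has error at least of order $\min\{1,\sqrt{N_0/N}\}$. Here $N_0=\min\{p,\log(1/\eta)\}^2\eta^{-(d+2)}$ when the margin is measured in $L^p$ (Theorem 3).

Finally, we show that these two obstacles determine the optimal error.

- **[C3]** One encoder attains both bounds up to constants (Theorem 4). This holds for every symmetry group when $p\le2$, and for every $p$ when the group is finite.

## 2 Related Work

Upper bounds on the transfer error of PEs are known for manifolds [PV] and graphons (Zhu et al., 2026). García Trillos et al. (2025) find minimax rates for eigenpairs with the signs optimally aligned, which excludes the cost studied here. Structural encodings cannot separate automorphic nodes (Srinivasan & Ribeiro, 2020). Lim et al. (2023) prove this for sign-invariant networks and observe failures on nearly symmetric graphs. Dym et al. (2024) rule out continuous canonicalization for several groups and bound the size of continuous weighted frames. These works give no channel threshold or statistical rate for asymmetric manifold data, and we know of no earlier one. Several of our tools are borrowed. Corso et al. (2020) use the Borsuk–Ulam theorem to bound the width of aggregators, and Chase et al. (2023) apply topology to the output distribution of a learner. Cheng et al. (2026) use the Poincaré inequality for a truncated Laplace measure to get logarithmic lower bounds for maps between spheres. Our construction uses the Mazur map, Haar-integration kernels (Haasdonk et al., 2005), and decompositions by dual norms in the style of Gowers (2010).

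## 3 Graph Transformers with General Positional Encoders

**Preliminary notation.** Let $\mathcal M\subset\mathbb R^D$ be a smooth, closed, connected manifold of dimension $d\ge1$. It has geodesic distance $d_{\mathcal M}$ and volume $dx$, normalized to one. Without loss of generality its centroid is the origin and it spans $\mathbb R^D$. The rigid motions preserving $\mathcal M$ then form a compact group $\mathcal G\subset O(D)$. Nodes $x_1,\dots,x_N$ are i.i.d. from $d\mu=\rho\,dx$. As in [PV], the edge weights are computed from the distances $\|x_i-x_j\|$. Gaussian weights also determine these distances.

**Definition 1 (Encoder).** An encoder with $q$ channels is a measurable, possibly randomized, map from the matrix $(\|x_i-x_j\|)_{i,j}$ to vectors $\Psi_1,\dots,\Psi_N$ in the unit ball of $\mathbb R^q$.

The normalization is that of [PV, Assumption 2]. If the encodings converge to $f:\mathcal M\to\mathbb R^q$, a GT layer converges to the Manifold Transformer
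$$\Phi_{\mathcal M}(f)(x)=\frac{\int e^{\langle Qf(x),Kf(y)\rangle}\,Vf(y)\,d\mu(y)}{\int e^{\langle Qf(x),Kf(y)\rangle}\,d\mu(y)}.$$
We write $C_{\mathcal T}=\|Q\|\|K\|\|V\|$.

**Remark 1.** Definition 1 covers eigenvectors with any sign rule, sign-invariant networks, and GNNs with constant or random inputs such as RPEARL. It also covers the normalized output of a whole dense or masked GT built on them.

## 4 Limits of Transferability via a Manifold Perspective

### 4.1 Asymmetric densities and positional limits

For an isometry $\sigma$ of $\mathcal M$, let $|\sigma|=\max_xd_{\mathcal M}(x,\sigma x)$.

**Definition 2 (Asymmetry gap).** For $1\le p\le\infty$, the class $\mathcal P_p(\eta)$ consists of the 1-Lipschitz densities $\frac12\le\rho\le2$ such that
$$\|\rho\circ\sigma-\rho\|_{L^p}\ge\eta\,|\sigma|\qquad\text{for every isometry }\sigma\text{ of }\mathcal M.$$

The classes grow with $p$. No two points of $(\mathcal M,\rho)$ are equivalent, so exact symmetry plays no part in what follows.

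**Definition 3 (Positional limit).** Fix $\kappa>0$. A map $f$ from $\mathcal M$ to the unit ball of $\mathbb R^q$ is *positional* if
$$\kappa\,d_{\mathcal M}(x,y)\le\|f(x)-f(y)\|\le d_{\mathcal M}(x,y).$$

The upper inequality is again [PV, Assumption 2]. The lower one is the requirement we add. Define the error and its optimal value by
$$\operatorname{err}_N(\Psi,\rho,f)^2=\mathbb E\,\frac1N\sum_{i=1}^N\|\Psi_i-f(x_i)\|^2,$$
$$\Delta^*_p(N,q,\eta)=\inf_\Psi\ \sup_{\rho\in\mathcal P_p(\eta)}\ \inf_{f\text{ positional}}\operatorname{err}_N(\Psi,\rho,f).$$
The limit may depend on $\rho$ in any way, so no particular function has to be estimated. A pointwise bound $\Delta$ with failure probability $\delta$, as in [PV, Definition 1], gives $\operatorname{err}_N^2\le\Delta^2+4\delta$.

**Assumption 1 (One symmetry).** The group $\mathcal G$ contains an element $\tau$ of order two.

This holds unless $\mathcal G$ is finite of odd order. Throughout, $c,C,\eta_0>0$ depend only on $\mathcal M$, $\tau$ and $\kappa$, and $\eta\le\eta_0$.

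### 4.2 A lower bound on the width

**Theorem 1 (Narrow encoders).** Under Assumption 1, for every $N$ and every encoder with $q$ channels there is $\rho\in\mathcal P_1(\eta)$ such that every 1-Lipschitz $f:\mathcal M\to\mathbb R^q$ satisfies
$$\int\|f(\tau x)-f(x)\|\,dx\le Cq^{1/d}\eta+3\operatorname{err}_N(\Psi,\rho,f).\tag{1}$$

Appendix B.2 contains the proof. A typical point $x$ lies at constant distance from $\tau x$. Thus a narrow encoder that transfers must nearly fold the manifold in two, whatever its depth and regularization. Attention cannot unfold it.

**Corollary 2 (GTs inherit the folding).** For the density of Theorem 1 and 1-Lipschitz $f$ with $\|f\|\le1$,
$$\int\|\Phi_{\mathcal M}(f)(\tau x)-\Phi_{\mathcal M}(f)(x)\|\,dx\le C_{\mathcal T}\big(Cq^{1/d}\eta+3\operatorname{err}_N(\Psi,\rho,f)\big).$$
Suppose also that $q\le c\eta^{-d}$ and that the error to 1-Lipschitz limits $f_\rho$ tends to zero uniformly on $\mathcal P_1(\eta)$. Then for every $x$ some $\rho\in\mathcal P_1(\eta)$ has $f_\rho(x)=f_\rho(\tau x)$. Manifold Transformers of any depth and with any weights then agree at $x$ and $\tau x$.

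### 4.3 A lower bound on the graph size

Define the critical size
$$N_0=\ell^2\eta^{-(d+2)},\qquad\ell=\min\{p,\log(1/\eta)\}.$$

**Theorem 3 (Encoders of any width).** Under Assumption 1, for all $p$, $q$ and $N$,
$$\Delta_p^*(N,q,\eta)\ge c\min\{1,\sqrt{N_0/N}\}.$$

The proof is in Appendix B.4. A small error makes the mean encoding a slowly varying function of $\rho$. Yet the difference between the encodings of $x$ and $\tau x$ must change sign between $\rho$ and $\rho\circ\tau$. A Poincaré inequality shows that these demands conflict.

## 5 Optimal Positional Encodings

### 5.1 A matching encoder

**Theorem 4 (Optimal transfer).** Suppose that $p\le2$ or that $\mathcal G$ is finite, and let $\kappa\le\kappa_0(\mathcal M)$. There is a deterministic, permutation equivariant encoder with $q\le C\eta^{-d}$ channels such that every $\rho\in\mathcal P_p(\eta)$ has a positional limit $f_\rho$, independent of $N$, with
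$$\Big(\mathbb E\max_i\|\Psi_i-f_\rho(x_i)\|^2\Big)^{1/2}\le C\sqrt{N_0/N}.$$

We prove this in Appendix C. Continuous groups are the difficult case. A density on the sphere can nearly coincide with polynomially many of its rotations, and suppressing them by a union bound would lose a logarithm. We avoid the loss by showing that a component which resembles many of its rotations is also less affected by sampling noise.

Theorems 1, 3 and 4 together give our main result.

**Corollary 5 (Minimax transferability).** Under Assumption 1 and the hypotheses of Theorem 4, for every $N$,
$$\Delta_p^*\ge c\quad\text{if }q\le c\eta^{-d},\qquad\qquad\Delta_p^*\asymp\min\Big\{1,\frac{\min\{p,\log(1/\eta)\}}{\sqrt{N\eta^{d+2}}}\Big\}\quad\text{if }q\ge C\eta^{-d}.$$

For $p\le2$, the smallest gap that can be resolved with small constant error therefore has order $q^{-1/d}+N^{-1/(d+2)}$. For $p=\infty$ and finite $\mathcal G$ it has order
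$$q^{-1/d}+(\log^2N/N)^{1/(d+2)}.$$
The classical sup-norm rate for Lipschitz densities is $(\log N/N)^{1/(d+2)}$ (Stone, 1983). So there is a range in which the asymmetry can be estimated accurately, but no transferable PE of any width can exploit it.

### 5.2 Eigenvector and GNN encodings

The whole cost in Corollary 5 comes from alignment. If an oracle may apply an element of $\mathcal G$, then $D$ channels give error $Ce^{-cN}$ (Lemma 7).

As an illustration, take $d\ge2$ and the ellipsoid with semi-axes $1+\epsilon a_j$, where the $a_j$ are distinct and sum to zero. The coordinate reflections decouple the first $d+1$ nonconstant Laplace–Beltrami eigenfunctions. Differentiating their Rayleigh quotients gives the eigenvalues
$$d-\tfrac{2(d-1)(d+2)}{d+3}\,a_j\epsilon+O(\epsilon^2).$$
For small fixed $\epsilon$, these eigenfunctions embed $\mathcal M$, with an eigengap that does not involve $\eta$. Any rule for signing the corresponding eigenvectors gives an encoder with $d+1$ channels. By Theorem 1 it has constant worst-case error for all $N$ once $\eta$ is small. Hence the sign matrix in [PV, Theorem 3] cannot be removed.

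GNN encodings need no signs, but they are encoders too. A bound like [PV, Theorem 4] can hold uniformly over the densities, with constants independent of $\eta$, only if some of the limits fail to be positional.

## 6 Conclusions

A PE that both transfers and locates nodes is governed by an asymmetry gap $\eta$, even when the eigengap is constant. It needs order $\eta^{-d}$ channels and order $N_0$ nodes, and under the hypotheses of Theorem 4 these suffice. Removing the sign or basis ambiguity inside the PE is therefore expensive. For pairwise tasks, this favors keeping the ambiguity and using an invariant readout.

## 7 Limitations

The encoder is fixed before the density is chosen, as with a pretrained PE. The lower bounds do not cover retraining for each density, or node features that already break $\tau$. The encoder of Theorem 4 knows $\mathcal M$ and $\eta$, and serves only to prove sharpness: we do not claim that it is efficient or that a GNN realizes it. For infinite $\mathcal G$ and $p>2$ we prove only the lower bounds. We report no experiments.

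## References

- S. Bobkov, M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields*, 1997.
- O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.
- Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. *FOCS*, 2023.
- L. Cheng, Q. Cheng, Y. Wang. On Property (H) of $c_0$ and Lipschitz problems of Gromov and Johnson. arXiv:2609.15817, 2026.
- G. Corso, L. Cavalleri, D. Beaini, P. Liò, P. Veličković. Principal neighbourhood aggregation for graph nets. *NeurIPS*, 2020.
- N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- N. García Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171, 2025.
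- W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. London Math. Soc.*, 2010.
- B. Haasdonk, A. Vossen, H. Burkhardt. Invariance in kernel methods by Haar-integration kernels. *SCIA*, 2005.
- A. Kolmogorov, V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- P. Li, S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 1986.
- D. Lim, J. Robinson, S. Jegelka, H. Maron. Expressive sign equivariant networks for spectral geometric learning. *NeurIPS*, 2023.
- [PV] J. Porras-Valenzuela, Z. Wang, T. Shang, Y. Wang, A. Ribeiro. Size-transferability of graph transformers with convolutional positional encodings. arXiv:2602.15239, 2026.
- B. Srinivasan, B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. *ICLR*, 2020.
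- C. Stone. Optimal uniform rate of convergence for nonparametric estimators of a density function or its derivatives. In *Recent Advances in Statistics*, 1983.
- J. Zhu et al. When do graph foundation models transfer? A data-centric theory. arXiv:2605.29828, 2026.

## Appendix A Preliminaries

We use the following standard facts.

**(F1)** The isometries of $\mathcal M$ form a compact Lie group. Each is determined by its value and differential at one point.

**(F2)** Let $t\le1$. Balls of radius $t$ have volume $\asymp t^d$. The Laplace–Beltrami operator $\mathcal L$ has $\asymp t^{-d}$ eigenvalues in $[0,t^{-2}]$ (Weyl's law). The kernel of $e^{-t^2\mathcal L}$ is at most $Ct^{-d}e^{-c\|x-y\|^2/t^2}$ (Li & Yau, 1986). The 1-Lipschitz densities have a sup-norm $t$-net of size $\exp(Ct^{-d})$ (Kolmogorov & Tikhomirov, 1959).

**(F3)** A continuous odd map $S^k\to\mathbb R^k$ has a zero (Borsuk–Ulam).

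**(F4)** Let $\zeta$ have independent coordinates with density $e^{-|u|}/2$. A centered Lipschitz map $H$ into a Euclidean space satisfies $\mathbb E\|H(\zeta)\|^2\le4\,\mathbb E\sum_j\|\partial_jH(\zeta)\|^2$ (Bobkov & Ledoux, 1997).

**(F5)** Let $\bar Y$ be the mean of $N$ i.i.d. centered vectors with norm at most $b$ and covariance at most $\nu I$. With probability at least $1-e^{-x}$, we have $\|\bar Y\|\le2\,\mathbb E\|\bar Y\|+\sqrt{2\nu x/N}+2bx/N$ (Bousquet, 2002).

**(F6)** Given $M$ subspaces of dimension at most $k$ in a Hilbert space, some linear map to $\mathbb R^{O(k+\log M)}$ changes norms on them by a factor of at most 2 (Johnson–Lindenstrauss). A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends with the same constant (Kirszbraun).

## Appendix B Proofs of the Lower Bounds

### B.1 Auxiliary lemma

**Lemma 6.** There are a density $\rho_0$ and $n\asymp\eta^{-d}$ mean-zero functions $\psi_j$, with disjoint supports and $\|\psi_j\|_{L^2}^2\le C\eta^{d+2}$, such that $\rho_t=\rho_0+\sum_jt_j\psi_j$ satisfies the following for $t\in[-1,1]^n$.

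1. It is a 1-Lipschitz density with values in $[\frac12,2]$, and $\rho_t\circ\tau=\rho_{-t}$.
2. It lies in $\mathcal P_p(\eta)$ if more than $20^{-p}n$ coordinates of $t$ equal $\pm1$. Here $20^{-\infty}=0$.

*Proof.* Choose closed balls $B_1,B_2$ such that $B_1,B_2,\tau B_1,\tau B_2$ are disjoint. Let $\beta\ge0$ be smooth and supported in $B_1$, with a unique maximum $z$, near which it equals $1-\sum_{a=1}^d a\,y_a^2+\sum_{a=1}^d y_a^3$ in normal coordinates. No orthogonal map other than the identity preserves this polynomial.

Let $\rho_0$ be a constant plus a small positive multiple of $\beta+\beta\circ\tau$, chosen to be a $\frac12$-Lipschitz density with values in $[\frac34,\frac32]$. An isometry preserving $\rho_0$ sends $z$ to $z$ or $\tau z$. By (F1) it is the identity or $\tau$. With $\delta(\sigma)=\min\{|\sigma|,|\tau\sigma|\}$, we claim that
$$\|\rho_0\circ\sigma-\rho_0\|_{L^1}\ge c_1\delta(\sigma).\tag{2}$$
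By compactness and $\tau$-invariance, it suffices to consider $\sigma=\exp\xi$ for a small Killing field $\xi$. Then $\rho_0\circ\sigma-\rho_0=\xi\rho_0+O(\|\xi\|^2)$. No one-parameter group preserves $\rho_0$, so $\|\xi\rho_0\|_{L^1}$ is a norm on the finite-dimensional space of Killing fields. This proves (2).

Let $h=A\eta$, with $A$ fixed below. Pack $n\asymp h^{-d}$ disjoint balls $B(z_j,h)$ in $B_2$ and put
$$\beta_j=\tfrac12\big(h-d_{\mathcal M}(\cdot,z_j)\big)_+,\qquad\psi_j=\beta_j-\beta_j\circ\tau,\qquad w=\sum_jt_j\psi_j.$$
Then $w$ is $\frac12$-Lipschitz, $|w|\le h/2$ and $w\circ\tau=-w$. This gives item 1.

If $\delta(\sigma)$ is below a small constant, $w\circ\sigma-w$ and $\rho_0\circ\sigma-\rho_0$ have disjoint supports. Otherwise $\|w\circ\sigma-w\|_\infty\le h\le c_1\delta(\sigma)/2$. In both cases
$$\|\rho_t\circ\sigma-\rho_t\|_{L^p}\ge c_1\delta(\sigma)/2.\tag{3}$$
This suffices when $\delta(\sigma)=|\sigma|$.

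Suppose that $\delta(\sigma)=|\tau\sigma|$. Under the hypothesis of item 2, $|w|\ge h/4$ on a set of volume greater than $c\,20^{-p}$. Thus $2\|w\|_{L^p}\ge c_2h$. Since $\rho_t$ is 1-Lipschitz, the left side of (3) is also at least $c_2h-\delta(\sigma)$. The larger of the two bounds is at least $c_3h$, with $c_3$ independent of $A$ and $p$. Take $A=\operatorname{diam}(\mathcal M)/c_3$. ∎

Relabel the nodes at random before applying the encoder, and undo the relabeling afterwards. The error is unchanged, and now $\operatorname{err}_N^2=\mathbb E\|\Psi_1-f(x_1)\|^2$. Define the mean encoding
$$\bar\Psi_t(x)=\mathbb E_{\rho_t}[\Psi_1\mid x_1=x].$$
It is a polynomial in $t$ with bounded coefficients, however irregular the encoder is. Applying $\tau$ to all nodes preserves distances and turns $\rho_t$ into $\rho_{-t}$. This, Jensen's inequality and $\rho_t\ge\frac12$ give
$$\bar\Psi_{-t}=\bar\Psi_t\circ\tau,\qquad\|\bar\Psi_t-f\|_{L^2}\le\sqrt2\operatorname{err}_N(\Psi,\rho_t,f).\tag{4}$$
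Hence $F(t)=\bar\Psi_t\circ\tau-\bar\Psi_t$ is odd in $t$, and
$$\|F(t)\|_{L^2}\le2,\qquad\|F(t)-(f\circ\tau-f)\|_{L^2}\le3\operatorname{err}_N(\Psi,\rho_t,f).\tag{5}$$

### B.2 Proof of Theorem 1

Let $k=\lfloor n/(2q)\rfloor$. If $k=0$, then $q^{1/d}\eta\ge c$ and (1) is trivial. Otherwise partition $\mathcal M$ into Borel sets $U_1,\dots,U_k$ of diameter at most $Ck^{-1/d}\le Cq^{1/d}\eta$.

View $S^{qk}$ as the unit sphere of the real polynomials of degree at most $qk\le n/2$. Each such polynomial $P$ is nonzero at $n/2$ or more of the points $1,\dots,n$. By compactness there is $\Lambda$ such that
$$t(P)_j=\operatorname{clip}_{[-1,1]}(\Lambda P(j))$$
always has at least $n/2$ coordinates equal to $\pm1$. The map $P\mapsto t(P)$ is odd and continuous, and $\rho_{t(P)}\in\mathcal P_1(\eta)$.

By (F3), some $t=t(P)$ has $\int_{U_a}F(t)\,dx=0$ for all $a$. The function $g=f\circ\tau-f$ is 2-Lipschitz, so
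$$\int\|g\|\,dx\le Cq^{1/d}\eta+\sum_a\Big\|\int_{U_a}g\,dx\Big\|\le Cq^{1/d}\eta+\|g-F(t)\|_{L^1}.$$
Now apply (5). ∎

### B.3 Proof of Corollary 2

The derivative of the attention output in the query vector $f(x)$ is $V\Sigma K^\top Q$. Here $\Sigma\preceq I$ is the covariance of $f$ under the attention weights. The output is thus $C_{\mathcal T}$-Lipschitz in the query, and the first claim follows from (1).

For the second claim, use the family $t=t(P)$ with $P\in S^q$. By (4), $t\mapsto f_{\rho_t}$ is a uniform limit of continuous maps into $L^2$, and $f_{\rho_{-t}}=f_{\rho_t}\circ\tau$. The limits are uniformly Lipschitz, so this map is also continuous in sup norm. Apply (F3) to $f_{\rho_t}(\tau x)-f_{\rho_t}(x)$. Equal tokens remain equal in every layer. ∎

### B.4 Proof of Theorem 3

Suppose that every $\rho\in\mathcal P_p(\eta)$ has a positional $f$ with error at most $\Delta$. Put $b=\kappa\int d_{\mathcal M}(x,\tau x)\,dx>0$. We may assume $\Delta\le b/6$.

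**The mean encoding varies slowly.** Let $\rho_t\in\mathcal P_p(\eta)$, with limit $f$. The scores $S_j=\sum_{i\ge2}\psi_j(x_i)/\rho_t(x_i)$ are centered. They are uncorrelated because the $\psi_j$ have disjoint supports, and $\mathbb ES_j^2\le\mathcal I:=CN\eta^{d+2}$. Moreover,
$$\partial_j\bar\Psi_t(x)=\mathbb E_{\rho_t}\big[(\Psi_1-f(x))S_j\mid x_1=x\big].$$
Bessel's inequality gives
$$\sum_j\|\partial_j\bar\Psi_t(x)\|^2\le\mathcal I\,\mathbb E_{\rho_t}\big[\|\Psi_1-f(x)\|^2\mid x_1=x\big].$$
Integrating in $x$, and using (5) for the second bound, we obtain
$$\sum_j\|\partial_jF(t)\|_{L^2}^2\le8\mathcal I\Delta^2,\qquad\|F(t)\|_{L^2}\ge b/2.\tag{6}$$

**A prior and a cutoff.** Let $\lambda=\min\{p,\frac12\log n\}\asymp\ell$. With $\zeta$ as in (F4), set $t_j=\operatorname{clip}_{[-1,1]}(\zeta_j/\lambda)$ and
$$W=\sum_j\min\{1,(|\zeta_j|-\lambda)_+\},\qquad s=\mathbb EW=(1-e^{-1})ne^{-\lambda}\ge0.6\sqrt n.$$
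Let $\chi=\operatorname{clip}_{[0,1]}(4W/s-1)$. If $\chi>0$, more than $s/4>20^{-p}n$ coordinates of $t$ equal $\pm1$, so (6) holds. Since $\operatorname{Var}W\le s$, Chebyshev's inequality gives $\mathbb P(\chi=1)\ge1-4/s$. Also
$$\mathbb E\|\nabla\chi\|^2\le16s^{-2}\,n\,\mathbb P(\lambda<|\zeta_1|<\lambda+1)=16/s.$$

**Conclusion.** The map $\zeta\mapsto\chi F(t)$ is Lipschitz and takes values in a finite-dimensional subspace of $L^2$. It is odd, hence centered. By (F4), (5) and (6),
$$\Big(1-\frac4s\Big)\frac{b^2}4\le\mathbb E\|\chi F\|_{L^2}^2\le\frac{512}s+\frac{64\,\mathcal I\Delta^2}{\lambda^2}.$$
For small $\eta_0$ the number $s$ is large, so $\Delta^2\ge c\lambda^2/\mathcal I\ge cN_0/N$. ∎

## Appendix C Proof of Theorem 4

### C.1 Auxiliary lemmas

**Lemma 7.** With probability at least $1-Ce^{-cN}$, every configuration in $\mathcal M^N$ with the same distances as $X=(x_1,\dots,x_N)$ equals $\gamma X$ for some $\gamma\in\mathcal G$.

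*Proof.* Such a configuration is $TX$ for a rigid motion $T$. For fixed $r_0$, the sample is $r_0$-dense with the stated probability. So it suffices to find $r_0$ such that $TX\subset\mathcal M$ forces $T\in\mathcal G$ for every $r_0$-dense $X$.

If there is none, we have $(1/k)$-dense sets $X_k$ and motions $T_k\notin\mathcal G$ with $T_kX_k\subset\mathcal M$. A subsequential limit of $T_k$ maps the compact set $\mathcal M$ isometrically into itself, so it lies in $\mathcal G$. We can therefore write $T_k=\gamma_k\exp\xi_k$, with $\gamma_k\in\mathcal G$ and $0\ne\xi_k\to0$ in a fixed complement of the Lie algebra of $\mathcal G$. As $\exp(\xi_k)X_k\subset\mathcal M$, any limit of $\xi_k/\|\xi_k\|$ is a vector field tangent to $\mathcal M$. It then lies in the Lie algebra of $\mathcal G$, a contradiction. ∎

A *frame of order $N_1$* assigns to $X\in\mathcal M^{N_1}$ a linear map $J(X)$ from $\mathbb R^D$ to a Hilbert space. It must be measurable, symmetric in the points, and satisfy $J(\gamma X)=J(X)\gamma^{-1}$ for $\gamma\in\mathcal G$. Put $\epsilon_0=1/(80\sqrt D)$. Integrals over $\mathcal G$ use Haar probability measure.

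**Lemma 8.** Let $J$ be a frame of order $N_1\le CN_0$. Let $\mathcal N$ be a set of at most $\exp(C\eta^{-d})$ linear maps with singular values in $[\frac12,2]$. Suppose that every $\rho\in\mathcal P_p(\eta)$ has some $J_\rho\in\mathcal N$ with
$$\mathbb P_\rho\big(\|J(X)-J_\rho\|_{\rm HS}\le\epsilon_0\big)\ge1-\epsilon_0.$$
Then the conclusion of Theorem 4 holds.

*Proof.* Apply (F6) to the sums of the ranges of two members of $\mathcal N$. This gives a linear map $A$ into $\mathbb R^q$ with $q\le C\eta^{-d}$. The map $J\mapsto AJ$ is 2-Lipschitz on $\mathcal N\mathcal G$ in Hilbert–Schmidt norm. Extend it, and project its values onto the ball of radius $4\sqrt D$. Call the result $\tilde A$, and set
$$\bar A(J)=\int\tilde A(J\gamma)\gamma^{-1}d\gamma.$$
This map is 2-Lipschitz, is bounded by $4\sqrt D$, agrees with $A$ on $\mathcal N$, and satisfies $\bar A(J\gamma)=\bar A(J)\gamma$. The matrix $B_\rho=\mathbb E_\rho\bar A(J(X))$ is within $(2+8\sqrt D)\epsilon_0\le\frac18$ of $AJ_\rho$. Its singular values are thus in $[\frac18,4\sqrt D]$.

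For $N\ge N_1$, let $\hat B(X)$ average $\bar A\circ J$ over all subsets of $N_1$ nodes. Hoeffding's variance bound for U-statistics gives
$$\mathbb E\|\hat B-B_\rho\|_{\rm HS}^2\le16DN_1/N.$$
Output $\Psi_i=c_0\hat B(X)x_i$ if the distances determine $X$ up to $\mathcal G$. This is a function of the distances, because $\hat B(\gamma X)\gamma x_i=\hat B(X)x_i$. Output zero otherwise, or if $N<N_1$.

For small $c_0=c_0(\mathcal M)$ the outputs lie in the unit ball. Euclidean and geodesic distances are comparable, so $f_\rho(x)=c_0B_\rho x$ is positional for $\kappa\le\kappa_0(\mathcal M)$. Lemma 7 completes the error bound. ∎

It remains to build a frame. Below, $h=\theta\eta$ for a small constant $\theta$, and $\mathcal G$ acts on functions by $\gamma w=w\circ\gamma^{-1}$.

### C.2 Finite groups and $p>2$

The trivial group admits the frame $J=I$, so assume $|\mathcal G|\ge2$. Take a $\mathcal G$-invariant $h$-net of $\mathcal M$ with $n\asymp h^{-d}$ points. Let $b_z$ be the average of $\rho$ over $B(z,h)$, and let $\hat b_z$ be its empirical estimate from $N_1$ nodes.

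Fix $\sigma\ne\sigma'$ in $\mathcal G$ and put $u=\sigma b-\sigma'b$. The function $\sigma\rho-\sigma'\rho$ is 2-Lipschitz and has $L^p$ norm at least $c\eta$. For small $\theta$, the $p$-mean of the $|u_z|$ is therefore at least $c\eta$. Either $\ell=p$ or $n^{1/\ell}\le C$, so
$$\alpha:=n^{-1/\ell}\|u\|_\ell\ge c\eta.$$

**Stability.** Use the Mazur map $\Theta(u)=(u_+^{\ell/2},u_-^{\ell/2})/\|u\|_\ell^{\ell/2}$, with $\Theta(0)=0$. For $u\ne0$ it is a nonnegative unit vector. Let $\hat u=\sigma\hat b-\sigma'\hat b$, $y_z=\ell|\hat u_z-u_z|/\alpha$ and $w_z=\max\{|u_z|,\alpha\}$.

By the mean value theorem, coordinate $z$ contributes at most
$$\tfrac{\ell^2}4\big(w_z+|\hat u_z-u_z|\big)^{\ell-2}|\hat u_z-u_z|^2\le\tfrac14w_z^\ell\,y_z^2e^{y_z}$$
to the squared change in the numerator of $\Theta$. Normalizing a vector at most doubles its relative change, and $\sum_zw_z^\ell\le2\|u\|_\ell^\ell$. Hence
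$$\mathbb E\|\Theta(\hat u)-\Theta(u)\|^2\le2\max_z\mathbb E\,y_z^2e^{y_z}.\tag{7}$$
Each $\hat b_z$ averages variables whose size and variance are at most $Ch^{-d}$. For $\epsilon\le\frac12$ and $N_1=\lceil C_\epsilon N_0\rceil$, Bernstein's inequality gives $\mathbb Ee^{y_z/\epsilon}\le2$. Then (7) is at most $C\epsilon^2$.

**The frame.** Let $E(b)$ concatenate the blocks $\Theta(\sigma b-\sigma'b)$ over ordered pairs $\sigma\neq\sigma'$, divided by the square root of their number. Replacing $b$ by $\gamma b$ permutes the blocks.

Let $\gamma\ne I$. The differences $\gamma^ib-\gamma^{i+1}b$ sum to zero over a period, so their blocks $\Theta_i$ have no common positive coordinate. Thus $\Theta_0\le\sum_i|\Theta_i-\Theta_{i+1}|$ coordinatewise. It follows that $0\le\langle E(b),E(\gamma b)\rangle\le1-c$. For a large constant $m$, the map
$$J(b)x=|\mathcal G|^{-1/2}\sum_\gamma E(\gamma b)^{\otimes m}\otimes\gamma x$$
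therefore has singular values in $[\frac12,2]$. It satisfies $J(\gamma b)=J(b)\gamma^{-1}$, so $J(\hat b)$ is a frame.

Finally, $J(b)$ is a $C$-Lipschitz function of $E(b)$, which lies in a unit ball of dimension $O(n)$. So the maps $J(b)$ with $\rho\in\mathcal P_p(\eta)$ have an $(\epsilon_0/2)$-net of size $e^{Cn}$. For small $\epsilon$, (7) and Markov's inequality verify the hypothesis of Lemma 8. ∎

### C.3 Arbitrary groups and $p\le2$

It suffices to treat $p=2$. Let $g=\dim\mathcal G$ and $j_*=\lfloor\log_2(1/h)\rfloor$. We give $\mathcal G$ the operator norm distance, in which balls of radius $t\le1$ have measure $\asymp t^g$. Note that $|\gamma|\asymp\|\gamma-I\|$.

For $0\le j\le j_*$, let $\Pi_j$ project onto the eigenfunctions of $\mathcal L$ with eigenvalue at most $(2^jh)^{-2}$. These projections commute with $\mathcal G$. Let $V_j$ be their ranges, with the $L^2$ norm, and let $n=\dim V_0\asymp h^{-d}$. For small $\theta$, every $v=\Pi_0\rho$ with $\rho\in\mathcal P_2(\eta)$ satisfies
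$$\|v-\Pi_jv\|\le2^jh,\qquad\|\gamma v-v\|\le C\|\gamma-I\|,\qquad\|\gamma v-v\|\ge100h\ \text{ if }\|\gamma-I\|\ge\tfrac14.\tag{8}$$
The first two bounds use the Lipschitz property of $\rho$. The third uses the asymmetry gap and $\|\rho-v\|\le h$. We estimate $v$ by $\hat v=N_1^{-1}\sum_i\Pi_0\delta_{x_i}$, which is equivariant.

**Step 1: a stronger norm in which the noise is still small.** Call a nonempty set $S\subset\mathcal G$ *admissible* if it is $h$-separated and $|S|\le n^{1/5}$. Let $A_S=|S|^{-1}\sum_{\gamma\in S}\gamma$ act on $V_0$, and let $a=1/(2D^2)$. Define the $\mathcal G$-invariant norm
$$\|w\|_*=\max\Big\{\max_{j\le j_*}2^{j/4}\|\Pi_jw\|,\ \sup_{S\text{ admissible}}|S|^a\|A_Sw\|\Big\}\ \ge\ \|w\|.$$

**Lemma 9.** Fix $\epsilon>0$. For small $\eta$ and $N_1=\lceil C_\epsilon N_0\rceil$, we have $\|\hat v-v\|_*\le\epsilon h$ with probability at least $1-\epsilon$. Moreover, $\Pi_0\mathcal P_2(\eta)$ has an $\epsilon h$-net in $\|\cdot\|_*$ of size $\exp(C_\epsilon n)$.

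*Proof.* For $\gamma\ne I$ let $B=(\gamma-I)/\|\gamma-I\|$. We claim that $\|Bx\|+\|B|_{T_x\mathcal M}\|\ge c$ on $\mathcal M$. A limit of such matrices either has the same form or is a nonzero element of the Lie algebra of $\mathcal G$. If it vanished at $x$ and on $T_x\mathcal M$, a nontrivial element of $\mathcal G$ would fix both pointwise, contrary to (F1). The claim follows by compactness.

The maps $x\mapsto Bx$ are bounded in $C^2$. Cover $\mathcal M$ by finitely many small coordinate cubes. On each cube, either $\|Bx\|\ge c$ throughout, or some entry of $Bx$ has a partial derivative of modulus at least $c$ throughout. By Fubini's theorem, $\{x:\|Bx\|\le t\}$ has volume at most $Ct$.

Now use $\Pi_0\preceq e\cdot e^{-h^2\mathcal L}$, and integrate the heat kernel bound (F2) with this volume estimate:
$$\|A_S\|_{\rm HS}^2\le\frac{Cn}{|S|^2}\sum_{\gamma,\gamma'\in S}\min\Big\{1,\frac h{\|\gamma-\gamma'\|}\Big\}\le Cn|S|^{-2a}.\tag{9}$$
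The last step holds because a ball of radius $Rh$, $R\ge1$, contains at most $(3R)^{D^2}$ points of $S$.

Near the identity, integration along a one-parameter group gives $\|\gamma w-w\|\le C\|\gamma-I\|\|w\|/h$ on $V_0$. Discretize $\mathcal G$ at scale $h/n$. Up to an additive $C\|w\|$ in $\|w\|_*$, we then need only $n^{Ck}$ admissible sets of each size $k$.

The vectors $\Pi_0\delta_{x_i}$ have norm at most $C\sqrt n$ by (F2), and covariance at most $2I$ because $\rho\le2$. Apply (F5) with $x=C'k\log n$, and use (9) and $N_1\ge n$. With probability at least $1-1/n$, all these sets satisfy
$$\|A_S(\hat v-v)\|\le C\sqrt{n/N_1}\Big(k^{-a}+\frac{k\log n}{\sqrt n}\Big)\le Ck^{-a}\sqrt{n/N_1}.$$
Also $\mathbb E\sum_j2^{j/2}\|\Pi_j(\hat v-v)\|^2\le Cn/N_1$, since $\dim V_j\le C2^{-jd}n$. As $n/N_0\asymp h^2$, the first claim follows.

The same argument with Gaussian concentration shows that a standard Gaussian $\xi\in V_0$ has $\|\xi\|_*\le C\|\xi\|$ with probability at least $\frac12$. So the unit ball of $\|\cdot\|_*$ lies in the Euclidean ball and has at least $c^n$ times its volume. A Euclidean ball of radius $h$ is therefore covered by $(C/\epsilon)^n$ balls of $\|\cdot\|_*$-radius $\epsilon h/2$. Combine this with the net in (F2), and move the centers into the class. ∎

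**Step 2: a decomposition.** Let $B^\circ$ be the unit ball of the dual norm of $\|\cdot\|_*$. Let $u_j(v)$ be the Euclidean projection of $v$ onto the closed convex set
$$K_j=V_j+2^{-j}hB^\circ.$$
These maps are equivariant and 1-Lipschitz, and $u_0(v)=v$. Put $\omega=2^{-1/16}$. Let $v$ be as in (8), and let $v'=v+\xi$ with $\|\xi\|_*\le\epsilon h\le h$. We claim that
$$\|u_j(v')-u_j(v)\|\le2\sqrt\epsilon\,\omega^{2j}h,\qquad\|v'-u_j(v')\|_*\le4\cdot8^jh.\tag{10}$$

For the first bound, let $y=u_j(v')-u_j(v)\in V_j+2^{1-j}hB^\circ$. Convex projections satisfy $\|y\|^2\le\langle\xi,y\rangle$. Since $\|\xi-\Pi_j\xi\|_*\le\|\xi\|_*$,
$$\|y\|^2\le\|\Pi_j\xi\|\|\xi\|+2^{1-j}h\|\xi\|_*\le3\epsilon\,2^{-j/4}h^2.$$

For the second bound, let $r=v'-u_j(v')$. It is orthogonal to $V_j$, and $\langle r,\cdot\rangle$ attains its maximum over $K_j$ at $u_j(v')$. Also $\|r\|\le\|v'-\Pi_jv'\|$. Thus
$$2^{-j}h\|r\|_*=\langle r,u_j(v')\rangle\le\langle r,v'\rangle\le\|v'-\Pi_jv'\|^2\le4^{j+1}h^2.$$

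**Step 3: the frame.** For $j<j_*$, let $d_j=u_j-u_{j+1}$ and define
$$z_j=d_j/\|d_j\|,\qquad\chi_j=\operatorname{clip}_{[0,1]}\Big(\frac{\|d_j\|}{\omega^jh}-1\Big),$$
with $0/0=0$. Let $z_{j_*}$ be the constant function 1, and let $\chi_{j_*}=1$. The invariant weights $\pi_j=\chi_j\prod_{i<j}(1-\chi_i)$ sum to one. They select the first level at which $d_j$ is large.

For an integer $m\ge1$ and a constant $T\ge1$ fixed below, consider
$$k_j(v,v')=\langle z_j(v),z_j(v')\rangle^{2m}\exp\big(-T(j+1)\|u_j(v)-u_j(v')\|^2/h^2\big).$$
This kernel is nonnegative, positive semidefinite and $\mathcal G$-invariant. Let $F_j$ be its feature map, and set
$$Z_j(v)=\int k_j(v,\gamma v)\,d\gamma,\qquad J_j(v)x=Z_j(v)^{-1/2}\int F_j(\gamma v)\otimes\gamma x\,d\gamma,\qquad J=\bigoplus_j\sqrt{\pi_j}\,J_j.$$
We take $J_j=0$ if $Z_j=0$. Then $J(\gamma v)=J(v)\gamma^{-1}$, so $J(\hat v)$ is a frame. Moreover,
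$$J_j(v')^\top J_j(v'')=\frac{\int k_j(v',\gamma v'')\,\gamma\,d\gamma}{\sqrt{Z_j(v')Z_j(v'')}}.\tag{11}$$
In particular, every $J_j$ has operator norm at most 1.

**Step 4: a moment bound.** Fix $v$ as in (8) and a level $j$ with $\pi_j(v)>0$. Let $v',v''$ be within $\epsilon h$ of $v$ in $\|\cdot\|_*$, with $\epsilon$ small.

Suppose first that $j<j_*$. Then $\|d_j(v)\|>\omega^jh$. By (10), $\|d_j(v')\|\ge\omega^jh/2$, and $z=z_j(v')$ has $\|z\|_*\le C16^j$.

Let $S_0$ be a maximal $h$-separated subset of $\mathcal G$, so that $|S_0|\asymp h^{-g}\le Cn^g$. For a unit vector $y$, the $k$-th largest value of $\langle\gamma z,y\rangle$ on $S_0$ is at most $\|z\|_*\min\{k,\lfloor n^{1/5}\rfloor\}^{-a}$. To see this, let $S$ index the largest values in the definition of $\|z\|_*$. The same holds for $-y$. With $m_0=(5g+2)/a$, we get
$$\sum_{\gamma\in S_0}|\langle\gamma z,y\rangle|^{m_0}\le C\|z\|_*^{m_0}.$$
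Averaging over the orbit of $y$ gives
$$\int|\langle\gamma z,y\rangle|^{m_0}d\gamma\le C2^{Cj}h^g.$$
This last bound is trivial for $j=j_*$, because $2^{j_*+1}h\ge1$.

By (8), $k_j(v,\gamma v)\ge\frac12$ when $\|\gamma-I\|\le c\,\omega^jh/\sqrt{mT(j+1)}$. Thus $Z:=Z_j(v)\ge c(mT)^{-g/2}2^{-gj}h^g$, and
$$\int|\langle z_j(v'),\gamma z_j(v'')\rangle|^{m_0}d\gamma\le R_jZ,\qquad R_j=C(mT)^{g/2}2^{C_1j}.\tag{12}$$
Here $C$ and $C_1$ do not depend on $m$ or $T$. Fix $m$ so large that $\omega^{m-m_0/2}\,2^{C_1}\le\frac12$.

**Step 5: stability.** Write
$$c(\gamma)=\langle z_j(v),\gamma z_j(v)\rangle,\qquad s(\gamma)=\|u_j(v)-\gamma u_j(v)\|/h.$$
By (10), replacing the pair $(v,v)$ by $(v',v'')$ changes each of them by at most $\delta=C\sqrt\epsilon\,\omega^j$. Given a small $\epsilon_1>0$, we compare $k_j(v,\gamma v)$ with $k_j(v',\gamma v'')$ on three sets.

1. Where $s(\gamma)\ge2$, both kernels integrate to at most $e^{-T(j+1)}R_jZ$ by (12). Fix $T$ so that this is at most $\epsilon_1Z$ for all $j$.
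2. Where $|c(\gamma)|\le\sqrt\delta$, both integrate to at most $(2\sqrt\delta)^{2m-m_0}R_jZ$. By the choice of $m$, this is at most $\epsilon_1Z$ for all $j$ once $\epsilon$ is small.
3. Elsewhere, the logarithm of their ratio has modulus at most $Cm\sqrt\delta+CT(j+1)\delta$. This is at most $\epsilon_1$ for all $j$ once $\epsilon$ is small.

Therefore
$$\int|k_j(v',\gamma v'')-k_j(v,\gamma v)|\,d\gamma\le C\epsilon_1Z.$$
Apply this in (11) to the pairs $(v',v')$, $(v',v)$ and $(v,v')$. It gives $\|J_j(v')-J_j(v)\|_{\rm HS}^2\le C\epsilon_1$.

The weights are also stable, because (10) gives
$$\sum_i|\pi_i(v')-\pi_i(v)|\le2\sum_i|\chi_i(v')-\chi_i(v)|\le C\sqrt\epsilon\sum_i\omega^i\le C\sqrt\epsilon.$$
Summing over the levels, we obtain for small $\epsilon_1$ and $\epsilon$
$$\|J(v')-J(v)\|_{\rm HS}\le C\sqrt{\epsilon_1}+C\epsilon^{1/4}\le\epsilon_0.\tag{13}$$

**Step 6: conditioning.** Since $\pi_j(v)>0$, we have $\|d_i(v)\|\le2\omega^ih$ for $i<j$. Hence $\|v-u_j(v)\|\le2h/(1-\omega)\le48h$. By (8), every $\gamma$ with $\|\gamma-I\|\ge\frac14$ has $s(\gamma)\ge4$, so it belongs to the first set in Step 5. Formula (11) now gives
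$$\|J_j(v)^\top J_j(v)-I\|\le\tfrac14+2\epsilon_1\le\tfrac12.$$
Averaging with the weights $\pi_j(v)$ shows that $J(v)$ has singular values in $[\frac12,1]$.

Take $\epsilon\le\epsilon_0$ and apply Lemma 9 with $\epsilon/2$. Let $\mathcal N$ consist of the maps $J(v)$ for $v$ in its net. For each $\rho$, with probability at least $1-\epsilon_0$, the estimate $\hat v$ is within $\epsilon h$ of the net point nearest to $\Pi_0\rho$. By (13), Lemma 8 applies. This completes the proof of Theorem 4. ∎
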